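\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=0.9in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem*{example}{Example}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Short Proof of Consistency of the Frequency-Specific Spectral Ratio in Stationary Processes%
\footnote{AMS subject classification: 62M15, 62M10.}
\footnote{Keywords: spectral matrix, smoothed periodogram, FS-ratio, quadratic form.}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Stationary time series of unequal dimensions can be compared through the share of their spectral information that lies in a given frequency band. Sundararajan, Frostig and Ombao call this share the FS-ratio and show that its smoothed periodogram estimate is consistent. We give a short, self-contained proof of their theorem. It rests on one finite-sample variance inequality and uses no asymptotic formula for covariances or higher moments of periodogram ordinates. The proof needs only four moments, allows every bandwidth with $h\to0$ and $Th\to\infty$, and gives convergence uniformly over frequency bands.
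\end{abstract}

\hrule

\section{Introduction}

Multichannel brain recordings are often cut into short epochs, and each epoch is reduced to a few stationary latent sources. When two epochs have different numbers of sources, their spectral matrices cannot be compared entry by entry. \citet{sfo} met this problem in local field potentials from a stroke experiment. They introduced the frequency-specific spectral ratio (FS-ratio), which is the share of the integrated squared norm of the spectral matrix that falls in a chosen band. Their main theoretical result, Theorem 2.3 of that paper together with its Theorem 2.1, is that the smoothed periodogram yields a consistent estimate of this ratio. Our goal is a simpler proof of that result.

The original proof computes the mean and variance of the integrated squared estimator. That variance involves eighth moments of the data, and it is treated in cases according to which of four Fourier frequencies coincide. One can shorten the argument by appealing to mean square consistency of spectral estimates, which is classical; see \citet{parzen}, \citet{hannan}, \citet{brillinger} and, for integrated mean square error, \citet{pt}. The work then lies in the quoted result. For the smoothed periodogram, the standard proof expands the cumulants of the discrete Fourier transform, deduces the covariance of two periodogram ordinates, separates the pairs $\omega_j=\pm\omega_k$ from the others, and sums the main terms and remainders against the kernel.

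None of these steps is needed for consistency. Each entry of the smoothed periodogram is a linear combination of products of two observations. Orthogonality of the Fourier vectors gives the sum of the squared coefficients exactly, and the covariance matrix of the products has bounded absolute row sums. These two facts bound the variance in one line.

Both ideas have precedents. \citet[equation (2.23)]{gk} use the same orthogonality identity for weighted periodogram sums of independent noise, and then reach linear processes through a Bartlett approximation. \citet{sun} combine Fourier orthogonality with concentration inequalities for quadratic forms in Gaussian and linear processes. Closest in plan is \citet{yaskov}, who bounds the variance of a quadratic form by a multiple of its squared Frobenius norm and deduces consistency of lag-window estimates of the long-run variance. His dependence conditions are different, and his proof treats the orderings of four time indices separately. The row sum bound that we use is the test of \citet{schur}.

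Our contribution is to combine these tools into a direct proof for the FS-ratio that (i) uses no moment above the fourth, (ii) has no asymptotic expansion and no case analysis of frequencies or times, and (iii) quotes no result from spectral estimation. Section \ref{s:method} defines the statistic and states the results, and Section \ref{s:conclusion} comments on their scope. All proofs are in the Appendix.

\section{Methodology}\label{s:method}

The FS-ratio of an epoch depends only on the series in that epoch. We therefore fix one epoch and drop its index, so that our $Y_t$, $d$ and $g$ are the $Y_{i,t}$, $d_i$ and $g_{ii}$ of \citet{sfo}. Throughout, $\|A\|=\|\mathrm{vec}(A)\|_2$ is the Frobenius norm and $A^*$ is the conjugate transpose.

\subsection{The FS-ratio statistic}

Consider a real, centered, second-order stationary series $Y_t=(Y_{1,t},\dots,Y_{d,t})^\top$, observed for $1\le t\le T$, with autocovariances $\Gamma(u)=(\gamma_{pq}(u))=E(Y_{t+u}Y_t^\top)$. Its spectral matrix and periodogram are
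\[
g(\omega)=\frac1{2\pi}\sum_{u\in\mathbb Z}\Gamma(u)e^{-iu\omega},
\qquad
I_T(\omega)=\frac1{2\pi T}\sum_{s,t=1}^T Y_sY_t^\top e^{-i(s-t)\omega}.
\]
Put $\omega_j=2\pi j/T$. Unless stated otherwise, sums over $j$ run over $-\lfloor T/2\rfloor<j\le\lfloor T/2\rfloor$. For a kernel $K$ and a bandwidth $h=h_T>0$, the smoothed periodogram is
\begin{equation}\label{e:ghat}
\widehat g(\omega)=\sum_j w_j(\omega)I_T(\omega_j),
\qquad
w_j(\omega)=\frac{2\pi}{Th}\,K\Big(\frac{\omega-\omega_j}{h}\Big).
\end{equation}
For $-\pi\le a<b\le\pi$ write
\[
r_{a,b}=\int_a^b\|g(\omega)\|^2\,d\omega,
\qquad
\widehat r_{a,b}=\int_a^b\|\widehat g(\omega)\|^2\,d\omega.
\]
The FS-ratio of a band $(a,b)\subset(0,\pi)$ and its estimate are
\begin{equation}\label{e:R}
R_{a,b}=\frac{2\,r_{a,b}}{r_{-\pi,\pi}},
\qquad
\widehat R_{a,b}=\frac{2\,\widehat r_{a,b}}{\widehat r_{-\pi,\pi}},
\end{equation}
where we set $\widehat R_{a,b}=0$ if its denominator vanishes. White noise shows what kind of variance bound to look for.

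\begin{example}
Let $d=1$ and let the $Y_t$ be independent $N(0,1)$ variables. The ordinates $I_T(\omega_j)$ with $0<\omega_j<\pi$ are independent exponential variables with mean $1/(2\pi)$. A combination of them with real weights $w_j$ therefore has variance $(2\pi)^{-2}\sum_jw_j^2$. Lemma \ref{l:var} shows that, up to a constant, the same upper bound holds for dependent non-Gaussian series at every sample size.
\end{example}

\subsubsection{Theoretical properties of the FS-ratio statistic}

We impose one condition on the series and one on the smoothing.

\begin{assumption}\label{a:series}
The series has finite fourth moments, and
\[
C_2=\sum_{u\in\mathbb Z}\|\Gamma(u)\|<\infty,
\qquad
C_4=\sup_{p,q,s,t}\ \sum_{u,v\in\mathbb Z}\big|\cum(Y_{p,s},Y_{q,t},Y_{p,u},Y_{q,v})\big|<\infty.
\]
\end{assumption}

\begin{assumption}\label{a:kernel}
(a) The kernel $K$ is real, bounded and Riemann integrable, vanishes outside $[-\pi,\pi]$, and has integral $1$. (b) As $T\to\infty$, $h\to0$ and $Th\to\infty$.
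\end{assumption}

\begin{remark}
(a) The assumptions of \citet{sfo} imply ours. They require weighted absolute summability of the cumulant functions of all orders. These functions are defined as in \citet{brillinger}, so they depend only on time differences. Order two gives $C_2<\infty$. The cumulant in $C_4$ is their $c_{p,q,p,q}(s-v,t-v,u-v)$. For fixed $s,t$, distinct pairs $(u,v)$ give distinct arguments, so order four gives $C_4<\infty$. Their kernel is Lipschitz, with support $[-\pi,\pi]$ and integral $1$. Their bandwidth conditions $Th^{9/2}\to0$ and $Th^2\to\infty$ give $h\to0$ and $Th\to\infty$. They note themselves that consistency does not need the full force of their kernel and bandwidth conditions.

(b) Equation (4) of \citet{sfo} has $1/(Th)$ where \eqref{e:ghat} has $2\pi/(Th)$. The constant cancels in \eqref{e:R}, so $\widehat R_{a,b}$ is exactly their statistic. Their Theorem 2.1, which asserts that $\widehat r_{a,b}$ tends to $r_{a,b}$, must be read with the normalization \eqref{e:ghat}. With the printed one, Theorem \ref{t:main}(a) shows that the limit is $r_{a,b}/(4\pi^2)$.
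\end{remark}

The first result is the variance inequality suggested by the example.

\begin{lemma}\label{l:var}
Under Assumption \ref{a:series}, for every $T$ and all real numbers $w_j$,
\[
E\Big\|\sum_jw_j\big(I_T(\omega_j)-EI_T(\omega_j)\big)\Big\|^2\le M\sum_jw_j^2,
\qquad M=\frac{d^2(2C_2^2+C_4)}{4\pi^2}.
\]
\end{lemma}

For the weights in \eqref{e:ghat} the right side is $O(1/(Th))$. This recovers the classical consistency of $\widehat g$ in the form that we need.

\begin{lemma}\label{l:mise}
Under Assumptions \ref{a:series} and \ref{a:kernel},
$E\int_{-\pi}^{\pi}\|\widehat g(\omega)-g(\omega)\|^2\,d\omega\to0$ as $T\to\infty$.
\end{lemma}

We can now state the main theorem. Parts (a) and (b) contain Theorems 2.1 and 2.3 of \citet{sfo}, respectively. Let $r_{\overline\Pi(a,b)}$ be the integral of $\|g\|^2$ over $[-\pi,\pi]\setminus\big((a,b)\cup(-b,-a)\big)$.

\begin{theorem}\label{t:main}
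Let Assumptions \ref{a:series} and \ref{a:kernel} hold, and let $T\to\infty$.
\begin{itemize}
\item[(a)] $\sup_{-\pi\le a<b\le\pi}|\widehat r_{a,b}-r_{a,b}|\xrightarrow{P}0$.
\item[(b)] If $r_{-\pi,\pi}>0$, then $\sup_{0\le a<b\le\pi}|\widehat R_{a,b}-R_{a,b}|\xrightarrow{P}0$. In particular, for every band $(a,b)\subset(0,\pi)$ with $r_{a,b}>0$,
\begin{equation}\label{e:limit}
\widehat R_{a,b}\ \xrightarrow{P}\ \Big(1+\frac{r_{\overline\Pi(a,b)}}{2\,r_{a,b}}\Big)^{-1}.
\end{equation}
\end{itemize}
\end{theorem}

\section{Concluding remarks}\label{s:conclusion}

The FS-ratio is a continuous function of a nonzero spectral matrix in the $L_2$ norm. Its consistency therefore needs only a vanishing bias and an upper bound on the variance of $\widehat g$. That bound is easiest to obtain in the time domain, where the assumptions are stated. Since Theorem \ref{t:main} is uniform in $(a,b)$, it also covers bands chosen from the data. It applies simultaneously to any fixed number of epochs, whatever their dimensions and mutual dependence.

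The argument gives no limit distribution. In particular, we do not treat Theorem 2.2 of \citet{sfo}, a separate result derived from \citet{eichler}. It concerns a test statistic for two spectra of equal dimension and plays no part in the consistency of the FS-ratio.

\section*{Appendix: Proofs}

\begin{proof}[\textbf{Proof of Lemma \ref{l:var}}]
The index $j$ takes at most $T$ consecutive values, so the vectors $e_j=T^{-1/2}(e^{-it\omega_j})_{t=1}^T$ are orthonormal. Hence the matrix $A=\sum_jw_je_je_j^*$ satisfies $\|A\|^2=\tr(AA^*)=\sum_jw_j^2$. The $(p,q)$ entry of $2\pi\sum_jw_jI_T(\omega_j)$ is
\[
Q=\sum_{s,t=1}^TA_{st}\,Y_{p,s}Y_{q,t}.
\]
Let $\sigma_{st,uv}=\cov(Y_{p,s}Y_{q,t},\,Y_{p,u}Y_{q,v})$. By the definition of the fourth cumulant,
\[
\sigma_{st,uv}=\gamma_{pp}(s-u)\gamma_{qq}(t-v)+\gamma_{pq}(s-v)\gamma_{qp}(t-u)+\cum(Y_{p,s},Y_{q,t},Y_{p,u},Y_{q,v}),
\]
so $\sum_{u,v}|\sigma_{st,uv}|\le2C_2^2+C_4$ for all $s,t$. Since $\sigma_{st,uv}=\sigma_{uv,st}$,
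\[
E|Q-EQ|^2=\sum_{s,t,u,v}A_{st}\overline{A_{uv}}\,\sigma_{st,uv}
\le\sum_{s,t,u,v}\frac{|A_{st}|^2+|A_{uv}|^2}{2}\,|\sigma_{st,uv}|
\le(2C_2^2+C_4)\|A\|^2.
\]
Sum over the $d^2$ entries and divide by $4\pi^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l:mise}}]
Put $\delta=2\pi/(Th)$, so that $w_j(\omega)=\delta K(\omega/h-j\delta)$ and $\delta\to0$. Take $T$ so large that $\delta\le1$. At most $2\pi/\delta+1$ weights are nonzero, so with $L=(2\pi+1)\sup|K|$ we have, for every $\omega$,
\[
\sum_j|w_j(\omega)|\le L,\qquad\sum_jw_j(\omega)^2\le L^2\delta.
\]
Let $W_T(\omega)=\sum_jw_j(\omega)$. If $|\omega|<\pi$, then eventually $|\omega|+\pi h<\pi-\pi/T$, and extending this sum to all $j\in\mathbb Z$ adds only zeros. It is then a Riemann sum of mesh $\delta$ for $\int K$, so $W_T(\omega)\to1$.

Because $C_2<\infty$, the function $g$ is bounded and uniformly continuous, and
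\[
EI_T(\lambda)=\frac1{2\pi}\sum_{|u|<T}\Big(1-\frac{|u|}T\Big)\Gamma(u)e^{-iu\lambda}\ \longrightarrow\ g(\lambda)
\]
uniformly in $\lambda$. Hence $\varepsilon_T=\sup_{|\lambda-\omega|\le\pi h}\|EI_T(\lambda)-g(\omega)\|\to0$. The bias is
\[
E\widehat g(\omega)-g(\omega)=\sum_jw_j(\omega)\big(EI_T(\omega_j)-g(\omega)\big)+\big(W_T(\omega)-1\big)g(\omega),
\]
and only terms with $|\omega_j-\omega|\le\pi h$ contribute to the sum. Adding the squared bias to the variance bound of Lemma \ref{l:var} gives
\[
E\|\widehat g(\omega)-g(\omega)\|^2\le\big(L\varepsilon_T+|W_T(\omega)-1|\,\|g(\omega)\|\big)^2+ML^2\delta.
\]
The right side is bounded uniformly in $T$ and $\omega$, and it tends to $0$ for $|\omega|<\pi$. Integrate over $\omega$ and apply bounded convergence.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t:main}}]
Write $r=r_{-\pi,\pi}$, $\widehat r=\widehat r_{-\pi,\pi}$ and $\Delta=(\int_{-\pi}^{\pi}\|\widehat g-g\|^2)^{1/2}$. By Lemma \ref{l:mise} and Markov's inequality, $\Delta\xrightarrow{P}0$. The triangle inequality in $L_2(a,b)$ gives $|\widehat r_{a,b}^{\,1/2}-r_{a,b}^{1/2}|\le\Delta$. Thus, for all $a,b$ at once,
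\[
|\widehat r_{a,b}-r_{a,b}|\le\eta:=\Delta\,(\Delta+2\sqrt r\,)\ \xrightarrow{P}\ 0,
\]
which is (a).

Since $g(-\omega)=\overline{g(\omega)}$, we have $r=2r_{a,b}+r_{\overline\Pi(a,b)}$ for $0\le a<b\le\pi$. So if $r>0$, then $0\le R_{a,b}\le1$, and $R_{a,b}$ equals the right side of \eqref{e:limit} whenever $r_{a,b}>0$. On the event $\eta<r$, whose probability tends to $1$, every band satisfies
\[
|\widehat R_{a,b}-R_{a,b}|=\frac{\big|2(\widehat r_{a,b}-r_{a,b})-R_{a,b}(\widehat r-r)\big|}{\widehat r}\le\frac{3\eta}{r-\eta}.
\]
This proves (b).
\end{proof}

\end{document}
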